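# The exact minimax bias of polynomial-time estimators for monotone generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression models in which the response is stochastically increasing in a linear predictor. They include negative binomial and Beta regression with unknown link and dispersion. The covariate distribution is arbitrary, and each response is an arbitrary outlier with probability at most $\varepsilon$. For every convex Lipschitz loss, we determine the smallest worst-case error with which a conditional probability can be estimated in polynomial time. A three-step estimator attains this error. Its optimality is proved under the subexponential hardness of continuous learning with errors. For the root mean squared error, the optimum is $\sqrt{\varepsilon(1-2\varepsilon)}/(1-\varepsilon)$ when $\varepsilon\le1/3$, whereas with unlimited computation it is $\varepsilon/\{2(1-\varepsilon)\}$. Polynomial time therefore turns a bias of order $\varepsilon$ into one of order $\sqrt\varepsilon$, and lowers the breakdown point from $1/2$ to exactly $1/3$. The same two curves hold for logistic regression.

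## 1 Introduction

Generalized linear models (GLM) with a dispersion parameter are often fitted to heavily contaminated data. Amiguet, Marazzi, Valdora and Yohai (2017) mention contamination levels of 10% in hospital length of stay, and propose an estimator that refines a very robust initial fit. For this fit they use the maximum rank correlation (MRC) estimator of Han (1987). Its advantage is that the response only has to be stochastically increasing in the linear predictor, so that the family, the link and the dispersion play no role. However, the MRC criterion is discontinuous. It is maximized by heuristic search or by integer programming (Shin and Todorov, 2021), without a polynomial-time guarantee. This leaves a basic question. Under stochastic monotonicity alone, how robust can an estimator be if it has to be computed?

The classical measure of robustness is the minimax bias (Huber, 1964; Martin et al., 1989; He and Simpson, 1993), which ignores computation. Estimators with polynomial-time guarantees have mostly needed further assumptions. Kalai and Sastry (2009) and Kakade et al. (2011) treat clean data with a Lipschitz link and bounded covariates. Gollakota et al. (2023) allow outliers, but their error depends on Lipschitz and norm bounds. Wang et al. (2025) obtain a constant-factor approximation for Gaussian covariates. In linear regression with Gaussian covariates and the contamination used here, Diakonikolas et al. (2026) find a gap between unrestricted and statistical query estimators.

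For arbitrary designs, the closest results concern classification with Massart noise, where the clean response is the indicator of a halfspace. Diakonikolas et al. (2019, 2021) reach misclassification rate $\varepsilon$ in polynomial time. This is optimal for statistical query algorithms (Nasser and Tiegel, 2022), and optimal up to a constant under a lattice assumption (Diakonikolas et al., 2022). Chen et al. (2020) extend the classification guarantee to misspecified GLMs with an odd Lipschitz link. To our knowledge, neither the order nor the value of the polynomial-time minimax bias was known for a general monotone link and design.

In this paper we find its value. Contamination leaves a conditional probability identified only up to an interval. With unlimited computation, both ends of this interval can be enforced at almost every covariate value. In polynomial time, one end can be enforced pointwise and the other only on average, and one cannot tell which end is which.

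Section 2 introduces the model and Section 3 defines the estimator. Section 4 shows that it is optimal and gives explicit bias curves. Section 5 treats the estimation of the slopes, and Section 6 is a discussion. The proofs are in five appendices.

## 2 The model

Let $X=(1,X^{*T})^T$ be a vector of $p$ rational covariates with an arbitrary distribution. The number of digits of the covariates will affect computing time, but not sample size. The clean response has conditional distribution $F_{h(x^T\beta_0),\alpha_0}$, where $h$ is increasing. The family $F_{\mu,\alpha}$, the link $h$ and the dispersion $\alpha_0$ may all be unknown. As in Amiguet et al. (2017), we make the following assumption.

*Assumption A.* For each $\alpha$, the distribution $F_{\mu,\alpha}$ is stochastically increasing in $\mu$.

The observed response satisfies
$$Y\mid X=x\ \sim\ (1-\varepsilon)F_{h(x^T\beta_0),\alpha_0}+\varepsilon H_x ,$$
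where the distributions $H_x$ are arbitrary. This includes any outlier probability $\varepsilon(x)\le\varepsilon$. We take $\varepsilon\in[0,1/2)$ rational and put
$$b=\varepsilon/(1-\varepsilon).$$

Let $\psi:\mathbb R\to[0,1]$ be nondecreasing, and let $u(x)$ be the mean of $\psi(Y)$ under the clean distribution. The choices $\psi(y)=I(y>y_0)$ describe the whole clean conditional distribution. Let $Z$ be binary with $P(Z=1\mid X,Y)=\psi(Y)$, and put $m(x)=P(Z=1\mid X=x)$. Then
$$u(x)=g(x^T\beta_0),\qquad (1-\varepsilon)u(x)\le m(x)\le(1-\varepsilon)u(x)+\varepsilon, \tag{1}$$
with $g:\mathbb R\to[0,1]$ nondecreasing. From now on, (1) is the model. We assume no continuity of $g$ and no bound on $X$ or $\beta_0$.

An estimator receives a random sample of $n$ pairs $(X,Z)$ and an independent copy $X_0$ of $X$. It returns a possibly randomized $\hat u\in[0,1]$, and its risk is $E\rho(\hat u,u(X_0))$. The loss $\rho:[0,1]^2\to[0,1]$ is Lipschitz, and convex in its first argument. The letter $C$ denotes constants that depend only on $\rho$.

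We call a number $R$ *attainable* if, for every $\zeta>0$, there is an estimator with sample size polynomial in $p$ whose risk is at most $R+\zeta$ throughout model (1), for all $p$. It is *attainable in polynomial time* if the estimator also runs in time polynomial in the length of its input.

For $0\le s\le1-b$, let $\mathcal U_s$ be the set of random variables $U\in[0,1]$ such that
$$\big(U\ge s\ \text{ and }\ EU\le s+b\big)\qquad\text{or}\qquad\big(U\le s+b\ \text{ and }\ EU\ge s\big). \tag{2}$$
Put $\Phi_s(a)=\sup_{U\in\mathcal U_s}E\rho(a,U)$, and define
$$R_{\rm stat}=\sup_s\ \min_a\ \max_{s\le v\le s+b}\rho(a,v),\qquad R_{\rm poly}=\sup_s\ \min_a\ \Phi_s(a). \tag{3}$$
We will show that these are the minimax risks without and with the restriction to polynomial time.

## 3 Estimation procedure

Fix an accuracy $\delta=1/K$, where $K$ is a positive integer. Put $N=n+1$ and
$$\lambda=\frac{\delta^3\sqrt N}{128\,p^2}. \tag{4}$$
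The procedure has three steps.

**Step 1.** Insert $X_0$ at a uniformly random position in the sample, and call the resulting covariates $x_1,\dots,x_N$. Put $y_i=0$ at the position of $X_0$. Elsewhere put $y_i=2\xi_iZ_i$, where the $\xi_i$ are independent fair coins with values in $\{0,1\}$.

**Step 2.** Compute fitted values $q_1,\dots,q_N$ whose residuals pass a list of tests built from leverages.

**Step 3.** Apply a bias correction to the fitted value of $X_0$.

Step 1 only serves to make $X_0$ look like any other point with a hidden response. Steps 1 and 2 use neither $\varepsilon$ nor $\rho$.

### 3.1 Leverage layers

We need weights that make all leverages small. They are related to the scatter estimator of Tyler (1987) and the transformation of Forster (2002). We write $\|\cdot\|$ for the Euclidean norm.

**Lemma 1** (Diakonikolas, Kane and Tzamos, 2021, Section 2). *Given nonzero $x_i\in\mathbb Q^p$, $i\in M$, a deterministic polynomial-time algorithm finds rational weights $\omega_i\ge0$, not all zero, such that every vector $f=(\omega_ix_i^T\beta)_{i\in M}$, $\beta\in\mathbb R^p$, satisfies*
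$$\|f\|_\infty^2\le\frac{2p}{|M|}\,\|f\|^2. \tag{5}$$

In the cited form, the algorithm finds a subspace of some dimension $k$ containing $n'\ge k|M|/p$ of the points. It gives these points positive weights with $\omega_i^2x_ix_i^T\preceq\frac{k+1/2}{n'}\sum_j\omega_j^2x_jx_j^T$. We give weight zero to the other points and round to rationals. The points can first be made integer and distinct by rescaling them.

Let $q\in\{0,1/N,\dots,1\}^N$ be a vector of fitted values. For $k=0,\dots,K-1$, put $c_k=k\delta$ and define the cell $C_k=\{i:c_k\le q_i<c_k+\delta\}$, the last cell being closed on the right.

Each cell is peeled as follows. Start with $M=C_k$. While $|M|\ge\delta^2N$, compute the weights of Lemma 1 for $M$. Let the *layer* $L$ consist of the $\lfloor|M|/(4p)\rfloor$ indices of largest weight, with ties broken by index. Record the two subspaces of $\mathbb R^N$
$$\big\{(I(i\in L)\,x_i^T\beta)_i:\beta\in\mathbb R^p\big\},\qquad \big\{(I(i\in M\setminus L)\,\omega_ix_i^T\beta)_i:\beta\in\mathbb R^p\big\}, \tag{6}$$
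and replace $M$ by $M\setminus L$. The list of tests $\mathcal T(q)$ consists of a rational orthogonal basis of each recorded subspace. It has at most $2pN$ vectors, and depends only on $q$ and the covariates.

### 3.2 The initial fit

Start with $q=0$. Suppose that some $\phi\in\mathcal T(q)$ satisfies
$$|\langle y-q,\phi\rangle|>\tfrac32\lambda\|\phi\|.$$
Then replace $q$ by $q\pm\lambda\phi/\|\phi\|$, using the sign of the inner product, and move each coordinate to the nearest point of $\{0,1/N,\dots,1\}$. Stop when no test fails, or after $T=\lfloor2N/\lambda^2\rfloor+1$ updates. Since $\lambda^2$ is rational, all comparisons and roundings can be made exactly in polynomial time.

This iteration is of the multicalibration type (Hébert-Johnson et al., 2018), and the idea of using one fit for all losses is due to Gopalan et al. (2022). What is new is the choice of tests and the inequality that they imply, Lemma 3 in Appendix A.

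### 3.3 Final estimator

Let $s(c)$ be the point of $[0,1-b]$ nearest to $(c-\varepsilon)/(1-\varepsilon)$. Let $a_k\in[0,1]$ be a rational number within $\delta$ of a minimizer of $\Phi_{s(c_k)}$. These $K$ numbers depend only on $\varepsilon$, $\rho$ and $\delta$. The estimator is $\hat u=a_k$, where $C_k$ is the cell that contains the position of $X_0$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $N/\log N\ge C_0p^8\delta^{-12}$, the estimator $\hat u$ is computed in polynomial time and satisfies*
$$E\rho(\hat u,u(X_0))\le R_{\rm poly}+C\delta$$
*throughout model (1).*

The proof is in Appendix A.

## 4 Minimax bias

We first give the benchmark without computational restrictions. It is proved in Appendix B.

**Theorem 2.** *The smallest attainable risk is $R_{\rm stat}$.*

The estimator in that proof only has to solve NP search problems. A larger lower bound for polynomial time therefore requires a complexity assumption. We use the continuous learning with errors problem of Bruna et al. (2021).

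*Assumption B.* Consider independent pairs $(G,\vartheta)\in\mathbb R^d\times(\mathbb R/\mathbb Z)$ with $G\sim N(0,I_d)$. Under the null hypothesis, $\vartheta$ is uniform and independent of $G$. Under the alternative,
$$\vartheta=\sqrt d\,w^TG+e \pmod 1,$$
where $e\sim N(0,d^{-2})$ is independent noise and $w$ is a uniformly distributed unit vector common to all pairs. For every test that runs in time $\exp(d^{2/3})$, the difference between its two rejection probabilities tends to zero as $d\to\infty$.

Bruna et al. give a quantum reduction to this problem from worst-case lattice problems, for which the best known algorithms take exponential time. Subexponential assumptions of this kind are used by Diakonikolas et al. (2022) and Tiegel (2023).

**Theorem 3.** *Assume B. The smallest risk attainable in polynomial time is $R_{\rm poly}$.*

The proof is in Appendix C. For the two usual losses, (3) can be evaluated in closed form, as shown in Appendix D.

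**Corollary 1.** *For the squared loss,*
$$R_{\rm stat}=\frac{\varepsilon^2}{4(1-\varepsilon)^2},\qquad R_{\rm poly}=\begin{cases}\dfrac{\varepsilon(1-2\varepsilon)}{(1-\varepsilon)^2},&\varepsilon\le1/3,\\[2mm] 1/4,&\varepsilon\ge1/3.\end{cases}$$
*For this loss, Theorems 2 and 3 remain true when model (1) is restricted to the logistic link. For the absolute loss,*
$$R_{\rm stat}=\frac b2,\qquad R_{\rm poly}=\begin{cases}b(3-4\varepsilon)/2,&\varepsilon\le1/4,\\ b,&1/4\le\varepsilon\le1/3,\\ 1/2,&\varepsilon\ge1/3.\end{cases}$$

For these losses, define the breakdown point as the contamination level at which the minimax risk reaches that of the constant estimator $1/2$. It equals $1/2$ with unlimited computation and $1/3$ in polynomial time. Table 1 gives some values of the errors.

| $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.20 | 1/3 |
|---|---|---|---|---|---|
| Either error, unlimited computation | 0.005 | 0.026 | 0.056 | 0.125 | 0.250 |
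| Mean absolute error, polynomial time | 0.015 | 0.074 | 0.144 | 0.275 | 0.500 |
| Root mean squared error, polynomial time | 0.100 | 0.223 | 0.314 | 0.433 | 0.500 |

*Table 1. Minimax errors for a conditional probability.*

## 5 Estimation of the slopes

The MRC estimator provides slopes up to a scale factor, whereas $\hat u$ provides fitted probabilities. By adding tests to $\mathcal T(q)$ we also obtain slopes, and lose only a constant factor in the mean absolute error. The proof is in Appendix E.

**Theorem 4.** *Under the sample size condition of Theorem 1, one can compute in polynomial time a vector $\hat\gamma$ and a nondecreasing function $\hat g$ such that, throughout model (1),*
$$E\,\big|\hat g(\hat\gamma^TX_0^*)-u(X_0)\big|\le\tfrac72\,b+C\delta .$$

## 6 Discussion

Stochastic monotonicity is enough for a polynomial-time fit whose bias does not depend on the dimension, the design, the link or the dispersion. One initial fit, followed by a one-dimensional correction, is optimal for all the losses and contamination levels considered. For the squared loss, the unknown link costs nothing, since logistic regression is already a least favorable case.

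The results have three limitations. First, the sample size in Theorem 1 is polynomial but far from practical, and we have not optimized it. Second, the upper bounds apply to negative binomial and Beta regression, but the lower bound in Theorem 3 uses binary responses. We do not know the exact curve when the family is known to be negative binomial with logarithmic link. Third, the outlier probability is bounded at each covariate value. Some such restriction is needed. If only the overall proportion of outliers is bounded, nontrivial classification under arbitrary designs is already hard under lattice assumptions (Tiegel, 2023).

# Appendices

## A Proof of Theorem 1

We first suppose that $y_i=2\xi_iZ_i$ at all $N$ positions, and return to $X_0$ at the end. We condition on the covariates and write $m_i=m(x_i)$, $u_i=u(x_i)$ and $r=m-q$. The first lemma uses a counting argument familiar from adaptive data analysis (Dwork et al., 2015).

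**Lemma 2.** *Let the $y_i\in[0,2]$ be independent with means $m_i\in[0,1]$. Run the iteration of Section 3.2 with any lists $\mathcal T(q)$ of at most $J\ge1$ nonzero vectors that depend only on $q$ and the covariates. Suppose that $64N\log(2J+1)\le\lambda^4\le N^2$. Then the output $q$ belongs to a nonrandom set $\mathcal Q$ with at most $e^{\lambda^2/16}$ elements. With probability at least $1-e^{-\lambda^2/16}$,*
$$|\langle r,\phi\rangle|\le2\lambda\|\phi\|\qquad\text{for all }\phi\in\mathcal T(q). \tag{7}$$

*Proof.* An update is determined by a test and a sign. The set $\mathcal Q$ of vectors reachable in at most $T$ updates thus has at most $(2J+1)^T$ elements. Since $T+1\le4N/\lambda^2$, we have $(2J+1)^{T+1}\le e^{\lambda^2/16}$.

By Hoeffding's inequality, the bound $|\langle y-m,\phi\rangle|\le\lambda\|\phi\|/2$ fails for a fixed $\phi$ with probability at most $2e^{-\lambda^2/8}$. With the stated probability, it therefore holds for all tests of all $q\in\mathcal Q$.

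On this event, a failing test has $\pm\langle m-q,\phi\rangle>\lambda\|\phi\|$, with the sign used in the update. The step lowers $\|m-q\|^2$ by at least $\lambda^2$. Truncation to $[0,1]$ does not raise this quantity, and rounding raises it by at most $1\le\lambda^2/2$. Its initial value is at most $N$, so there are fewer than $T$ updates. Hence no test fails at the end, and (7) follows. ∎

The conditions of Lemma 2 hold for $J\le N^3$ if $C_0$ is large. Assume (7). By the Cauchy–Schwarz inequality,
$$|\langle r,f\rangle|\le2\lambda\sqrt p\,\|f\| \tag{8}$$
for every $f$ in one of the subspaces (6). If the layer $L$ is taken from $M$, then $|M|\ge\delta^2N\ge4p$. Together with (4), this gives
$$|L|\ge|M|/(8p),\qquad \delta^2\sqrt{|M|}\ge128\lambda p^2. \tag{9}$$
Let $\chi(t)=\max\{-1,\min(1,t)\}$ be Huber's function.

**Lemma 3.** *Assume (7). Let $\ell_i=x_i^T\beta$, and suppose that $r_i\,\mathrm{sign}(\ell_i)\ge\delta$ for every $i\in C_k$ with $|\ell_i|>1$. Then every layer $L$ of $C_k$ satisfies*
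$$\Big|\sum_{i\in L}r_i\Big|\le\delta|L|,\qquad \sum_{i\in L}r_i\,\chi(\ell_i)\le\delta|L| .$$

*Proof.* The indicator of $L$ belongs to the first subspace in (6). So (8) and (9) give $|\sum_Lr_i|\le2\lambda\sqrt{p|L|}\le\delta|L|$.

Applying (5) to $f=\omega$ shows that at least $|M|/(2p)$ weights are positive. Hence $\omega_*=\min_L\omega_i>0$. Now put $f_i=\omega_i\ell_i$, and let $f_L$ and $f'$ be the restrictions of $f$ to $L$ and $M\setminus L$. By (5), $\|f_L\|^2\le\|f\|^2/2$. It follows that
$$\|f_L\|\le\|f'\|,\qquad \|f'\|_\infty\le2\sqrt{p/|M|}\,\|f'\|,\qquad \|f'\|_1\ge\tfrac12\sqrt{|M|/p}\,\|f'\|,$$
where the last inequality uses $\|f'\|^2\le\|f'\|_1\|f'\|_\infty$.

Let $i\in M\setminus L$. If $|\ell_i|>1$, then $r_if_i\ge\delta|f_i|$. Otherwise $|f_i|\le\omega_*$. Since $|r_i|\le1$, in both cases $r_if_i\ge\delta|f_i|-2\omega_*$. Summing, and using (8) for the second subspace, we get
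$$2\lambda\sqrt p\,\|f'\|\ge\tfrac\delta2\sqrt{|M|/p}\,\|f'\|-2\omega_*|M| .$$
By (9), $2\lambda\sqrt p\le\frac\delta4\sqrt{|M|/p}$. Therefore
$$\Big(\sum_L\ell_i^2\Big)^{1/2}\le\frac{\|f_L\|}{\omega_*}\le\frac{\|f'\|}{\omega_*}\le\frac{8\sqrt{p|M|}}\delta .$$
Finally, $r_i\chi(\ell_i)\le r_i\ell_i$ by the hypothesis. Using (8) for the first subspace, and then (9),
$$\sum_Lr_i\chi(\ell_i)\le\frac{16\lambda p\sqrt{|M|}}\delta\le\frac{\delta|M|}{8p}\le\delta|L|.\qquad∎$$

**Choice of $\ell$.** Fix $k$, and write $c=c_k$, $s^-=(c-\varepsilon)/(1-\varepsilon)$ and $s^+=c/(1-\varepsilon)$. Put $t_i=x_i^T\beta_0$. Since $u_i$ is a nondecreasing function of $t_i$ and the sample is finite, there are numbers $t'<t''$ such that
$$t_i<t'\iff u_i<s^--4\delta,\qquad t_i>t''\iff u_i>s^++4\delta .$$
They can be chosen so that their midpoint is different from every $t_i$. Put $\ell_i=(2t_i-t'-t'')/(t''-t')$. This is a linear function of $x_i$, because $x_i$ contains an intercept. By (1),
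$$\begin{aligned}\ell_i>1&\ \Rightarrow\ m_i\ge c+2\delta,\\ \ell_i<-1&\ \Rightarrow\ m_i\le c-2\delta,\\ |\ell_i|\le1&\ \Rightarrow\ |m_i-c|\le\varepsilon+4\delta.\end{aligned} \tag{10}$$
Since $0\le q_i-c\le\delta$ on $C_k$, Lemma 3 applies.

**Splitting a layer.** Put $\pi_i=\{1+\chi(\ell_i)\}/2$. Lemma 3 gives
$$\sum_L\pi_ir_i\le\delta|L|,\qquad \sum_L(1-\pi_i)r_i\ge-\delta|L|.$$
By (1), $(m_i-\varepsilon)/(1-\varepsilon)\le u_i\le m_i/(1-\varepsilon)$. With $s=s(c)$, we obtain
$$u_i\ge s-4\delta\ \text{ if }\pi_i>0,\qquad \sum_L\pi_i(u_i-s-b)\le4\delta|L|, \tag{11}$$
$$u_i\le s+b+4\delta\ \text{ if }\pi_i<1,\qquad \sum_L(1-\pi_i)(u_i-s)\ge-4\delta|L|. \tag{12}$$
Indeed, these hold with $s^-,s^+$ in place of $s,s+b$. If $s^-<0$ or $s^+>1$, the replacement either weakens an inequality or turns it into a consequence of $0\le u_i\le1$.

Thus the weights $\pi$ and $1-\pi$ split the layer into two parts, which nearly satisfy the two alternatives in (2). To make the first one exact, put
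$$u_i'=s+\theta\,\{\max(u_i,s)-s\},$$
where $\theta\in[0,1]$ is the largest number such that $\sum_L\pi_i(u_i'-s-b)\le0$. By (11), raising the $u_i$ to $s$ costs at most $4\delta|L|$ in $\pi$-weighted absolute distance, and the shrinkage costs at most $8\delta|L|$. If $\sum_L\pi_i>0$, the $\pi$-weighted distribution of the $u_i'$ belongs to $\mathcal U_s$. Hence, for every $a$,
$$\sum_L\pi_i\,\rho(a,u_i)\le\Phi_s(a)\sum_L\pi_i+C\delta|L|.$$
The symmetric argument applies to (12). Adding the two bounds,
$$\sum_{i\in L}\rho(a,u_i)\le|L|\,\{\Phi_{s(c_k)}(a)+C\delta\}\qquad\text{for every }a\in[0,1]. \tag{13}$$

**The risk at $X_0$.** Put $\rho_i(q)=\rho(a_k,u_i)$ for $i\in C_k$. At most $K\delta^2N=\delta N$ indices lie in no layer. So, on the event (7), inequality (13) gives $N^{-1}\sum_i\rho_i(q)\le R_{\rm poly}+C\delta$.

Let $j$ be a uniformly random position. The data of Step 1 have the distribution considered above, conditioned on $\xi_j=0$. The risk therefore equals
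$$E\{\rho_j(q)\mid\xi_j=0\}=E\,\frac1N\sum_i\rho_i(q)+E\,\frac1N\sum_i(1-2\xi_i)\rho_i(q).$$
Apply Hoeffding's inequality for each element of $\mathcal Q$. The last average then exceeds $\delta$ with probability at most $\exp(\lambda^2/16-\delta^2N/2)$. This probability and the probability that (7) fails are both at most $\delta$ when $C_0$ is large. The theorem follows. ∎

## B Proof of Theorem 2

For the upper bound, use as tests the indicators of all nonempty sets $C_k\cap\{i:x_i^T\beta>0\}$. By Sauer's lemma, $J\le K(N+1)^p$. So Lemma 2 applies when $N/\log N$ is at least a large multiple of $p^9\delta^{-12}$.

Let $S$ be either $C_k\cap\{\ell_i>1\}$ or $C_k\cap\{\ell_i<-1\}$, with $\ell$ as in (10). By (7), $\delta|S|\le2\lambda\sqrt{|S|}$, so that $|S|\le\delta^2N$. Hence, apart from at most $2\delta N$ indices, $i\in C_k$ implies that $u_i$ is within $4\delta$ of $[s(c_k),s(c_k)+b]$. Choose $a_k$ to minimize the maximum loss on this interval. The last paragraph of Appendix A gives a risk of at most $R_{\rm stat}+C\delta$.

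For the lower bound, let $Z$ be independent of $X$ with mean $(1-\varepsilon)(s+b)$. This distribution satisfies (1) for every constant $u\equiv v\in[s,s+b]$. By Jensen's inequality, the maximum risk is at least $\max_v\rho(E\hat u,v)$. Taking the supremum over $s$ completes the proof. ∎

## C Proof of Theorem 3

By Theorem 1, only the lower bound has to be proved. If $\varepsilon=0$, then $R_{\rm poly}=R_{\rm stat}$, so we assume $\varepsilon>0$.

We hide a periodic function of $w^TG$ in a linear predictor by using monomials as covariates. A random rescaling makes the periodic signal fade in the tails, where a polynomial of low degree cannot follow it. Both devices are adapted from the reduction for halfspaces of Diakonikolas et al. (2022).

**The construction.** For $c\in(0,1)$, let $J_c$ be the open interval with ends $(c-\varepsilon)/(1-\varepsilon)$ and $c/(1-\varepsilon)$. Call a Lipschitz function $V:\mathbb R/\mathbb Z\to(0,1)$ *admissible* if its mean $\bar V$ belongs to $J_c$, and either $V>s'$ everywhere or $V<s'$ everywhere, for some $s'\in J_c\cap[0,1]$.

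Given an admissible $V$, a number $\kappa\in(0,1]$ and a degree $D$, transform a pair $(G,\vartheta)$ as follows.

1. Draw $\nu$ uniformly from $[0,1]$, and put $\sigma=1+\kappa\nu/\sqrt d$ and $W=G/\sigma$.
2. Discard the pair unless $\big|\|W\|^2-d\big|\le8\sqrt d$.
3. Round the coordinates of $W$ to multiples of $2^{-d}$, obtaining $\tilde W$. Let $X$ be the vector of all monomials in $\tilde W$ of degree at most $D$.
4. Draw $Z$ with success probability $c+(1-\varepsilon)\{V(\vartheta)-\bar V\}$.

The last number is a probability because $0<c-(1-\varepsilon)\bar V<\varepsilon$. A pair is retained whenever $|\|G\|^2-d|\le2\sqrt d$, which has probability at least $1/2$ by Chebyshev's inequality. All distributions below refer to retained pairs.

**Lemma 4.** *Let $V$ be admissible and $\zeta>0$. For every sufficiently small $\kappa$ there is a constant $D_*$ with the following property. If $d$ is large and $D\ge D_*\sqrt d$, then under the alternative, for every $w$, the pair $(X,Z)$ satisfies (1) with a function $u$ such that*
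$$E|u(X)-V(\vartheta)|\le\zeta.$$
*If $V>s'$, the link can be taken as $g(t)=s'+(1-s')/(1+e^{-t})$.*

*Proof.* Replacing $V,c,s',Z$ by $1-V,1-c,1-s',1-Z$ if necessary, we assume $V>s'$. Choose $0<\iota\le\zeta/2$ such that $[s'-4\iota,\bar V+4\iota]\subset J_c$. It is enough to verify the inequalities in (1) conditionally on $W$, since $X$ is a function of $W$. They hold if
$$u(X)-E\{V(\vartheta)\mid W\}+\bar V\in J_c. \tag{14}$$

*The conditional mean.* The log density of $W$ given $\sigma$, before discarding, is $d\log\sigma-\sigma^2\|W\|^2/2$ plus a constant. For a retained $W$, its derivative in $\sigma$ is at most $18\sqrt d$ in absolute value. The density of $\nu$ given $W$ therefore lies between $e^{-18\kappa}$ and $e^{18\kappa}$.

Put $t=w^T\tilde W$. Then $\vartheta=(\sqrt d+\kappa\nu)t+e'$ modulo 1, where $E(|e'|\mid W)\le d^{-1}+2d\,2^{-d}$. Define
$$V_\kappa(t)=\int_0^1V\big((\sqrt d+\kappa v)t\big)\,dv .$$
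For small $\kappa$ and large $d$,
$$\big|E\{V(\vartheta)\mid W\}-V_\kappa(t)\big|\le\iota. \tag{15}$$
Moreover, $V_\kappa(t)$ is the average of $V$ over an interval of length $\kappa|t|$. With $B=1/(\kappa\iota)$, this gives
$$|V_\kappa(t)-\bar V|\le\iota\qquad\text{for }|t|\ge B. \tag{16}$$

*The linear predictor.* The values of $V_\kappa$ lie in $[\min V,\max V]\subset(s',1)$. So $g^{-1}\circ V_\kappa$ has Lipschitz constant $O(\sqrt d)$. By Jackson's theorem, a polynomial $P_0$ of degree at most $D_0$ is within $\iota$ of this function on $[-2B,2B]$, where $D_0$ is of order $\sqrt d$.

Put $A=\iota+\max|g^{-1}\circ V|$, so that $|P_0|\le A$ on $[-2B,2B]$. The extremal property of Chebyshev polynomials gives $|P_0(t)|\le A(|t|/B)^{D_0}$ for $|t|\ge2B$. Define
$$P(t)=P_0(t)-\iota\,(t/B)^{2D_0},\qquad u(X)=g(P(t)).$$
If $D\ge2D_0$, then $P(w^T\tilde W)$ is a linear function of $X$. For large $d$ we have $\iota2^{D_0}\ge2A$, and then $P(t)\le-A$ for $|t|\ge2B$. Note also that $g(-A)\le\bar V$ and that $g$ has Lipschitz constant at most $1/4$. Using (16) on $B<|t|\le2B$, we conclude that
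$$|u-V_\kappa(t)|\le\iota\ \text{ for }|t|\le B,\qquad s'<u\le\bar V+2\iota\ \text{ for }|t|>B .$$
By (15), the left side of (14) is within $2\iota$ of $\bar V$ when $|t|\le B$. By (15) and (16), it lies in $[s'-2\iota,\bar V+4\iota]$ when $|t|>B$. This proves (14).

*The approximation.* We have $|V(\vartheta)-V_\kappa(t)|\le\mathrm{Lip}(V)(\kappa|t|+|e'|)$. Since $\sigma\ge1$ and pairs are retained with probability at least $1/2$, $E|t|\le2$ for large $d$. In particular, the event $|t|>B$ has probability at most $2\kappa\iota$. Hence
$$E|u(X)-V(\vartheta)|\le\iota+2\kappa\iota+2\kappa\,\mathrm{Lip}(V)+o(1),$$
which is at most $\zeta$ for small $\kappa$ and large $d$. ∎

**A finite family of alternatives.** Fix a small $\zeta>0$. Choose $s$ with $\min_a\Phi_s(a)\ge R_{\rm poly}-\zeta$, and put $c=(1-\varepsilon)(s+b)$. Then $J_c=(s,s+b)$.

For $U\in\mathcal U_s$, the variable $(1-\zeta)U+\zeta(s+b/2)$ has its mean in $J_c$ and is bounded away from 0 and 1. It is also bounded below by a number larger than $s$, or above by a number smaller than $s+b$. Its quantile function can therefore be approximated in $L^1$ by admissible functions that are piecewise linear with rational nodes and values.

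Do this for a nearly least favorable $U$ at each point $a$ of a $\zeta$-net of $[0,1]$. We obtain a finite set $\mathcal V$ of admissible functions such that
$$\max_{V\in\mathcal V}\int_0^1\rho(a,V(z))\,dz\ge R_{\rm poly}-C\zeta\qquad\text{for all }a\in[0,1]. \tag{17}$$
Admissibility is an open condition in $c$, so we may move $c$ to a rational number. Choose one rational $\kappa$ and one degree $D=O(\sqrt d)$ for which Lemma 4 holds for all $V\in\mathcal V$.

**The tests.** Suppose that a polynomial-time estimator with polynomial sample size $n(p)$ has risk at most $R$ throughout model (1). For each $V\in\mathcal V$, consider the following test. Generate $n(p)+1$ retained pairs, and use the covariates of the last one as $X_0$. Run the estimator, and reject with probability $\rho(\hat u,V(\vartheta_0))$, computed to within $\zeta$ from a fixed table.

Since $p\le(d+1)^D$ and each covariate has polynomially many digits in $d$, the running time is $\exp\{O(\sqrt d\log d)\}$. Limiting the number of draws, and using polynomially many digits in the arithmetic, changes the rejection probabilities by $o(1)$.

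Under the alternative, Lemma 4 shows that each test rejects with probability at most $R+C\zeta+o(1)$.

Under the null hypothesis, the responses have mean $c$ and are independent of the covariates. The distribution of $\hat u$ is thus the same for all $V$, and $\hat u$ is independent of the uniform variable $\vartheta_0$. By Jensen's inequality and (17) with $a=E\hat u$, for each $d$ one of the tests rejects with probability at least $R_{\rm poly}-C\zeta-o(1)$.

There are finitely many tests, so Assumption B implies $R\ge R_{\rm poly}-C\zeta$. Since $\zeta$ is arbitrary, $R\ge R_{\rm poly}$. ∎

## D Proof of Corollary 1

The values of $R_{\rm stat}$ are obtained at $a=s+b/2$. For $R_{\rm poly}$ we may assume $b>0$. Let $U_1$ take values in $\{s,1\}$ with mean $s+b$, and let $U_0$ take values in $\{0,s+b\}$ with mean $s$.

Both losses are convex in their second argument. So moving the mass of $U$ to the ends of its allowed range, with the mean fixed, does not lower $E\rho(a,U)$. The expected loss is then linear in the mean, and is largest at $U_0$, at $U_1$, or at one of the constants $s$ and $s+b$. By Jensen's inequality the constants can be dropped, so
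$$\Phi_s(a)=\max\{E\rho(a,U_0),E\rho(a,U_1)\}.$$
We write $a=s+\theta b$.

**Squared loss.** We have
$$E(a-U_1)^2=(1-\theta)^2b^2+b(1-b-s),\qquad E(a-U_0)^2=\theta^2b^2+bs .$$
If $b\le1/2$, take $\theta=1-s/(1-b)$. Then $(1-\theta)^2b\le s$ and $\theta^2b\le1-b-s$, so both expressions are at most $b(1-b)$. For any $b$, the choice $a=1/2$ gives at most $1/4$.

Conversely, $\mathcal U_0$ contains a Bernoulli variable with mean $b'=\min(b,1/2)$, whose variance is $b'(1-b')$. Thus $R_{\rm poly}=b'(1-b')$, which is the stated value.

**Logistic link.** The upper bounds apply to any submodel. The lower bound of Theorem 2 needs only constants $u\in(0,1)$. For Theorem 3, approximate the quantile function of the Bernoulli variable above by a piecewise linear $V$ with values in $(0,1)$ and $\bar V<b$. Take $c<\varepsilon$ close to $\varepsilon$. Then $0$ and $\bar V$ belong to $J_c$, and Lemma 4 applies with $s'=0$, that is, with the logistic link. This single $V$ satisfies (17).

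**Absolute loss.** Put $d_1=1-2b/(1-s)$ and $d_0=1-2b/(s+b)$. For $\theta\in[0,1]$,
$$E|a-U_1|=b+\theta bd_1,\qquad E|a-U_0|=b+(1-\theta)bd_0 .$$
If $d_0\le0$ or $d_1\le0$, one of the choices $\theta\in\{0,1\}$ gives $\Phi_s(a)\le b$. Otherwise $1+b>4b$, that is, $\varepsilon<1/4$. Making the two expressions equal then gives $b+b/(d_0^{-1}+d_1^{-1})$. Since $t\mapsto t/(t-2b)$ is convex for $t>2b$, this value is largest at $s=(1-b)/2$. There $d_0=d_1=1-4\varepsilon$, and the value is $b(3-4\varepsilon)/2$. At this $s$, symmetry and convexity show that $a=1/2$ minimizes $\Phi_s$, so the bound is exact.

Finally, the Bernoulli variable gives $R_{\rm poly}\ge b'$, and $a=1/2$ gives $R_{\rm poly}\le1/2$. ∎

## E Proof of Theorem 4

Here we omit Step 1, and take $N=n$ and $y_i=Z_i$. Put $\Delta=2\varepsilon+9\delta$. Given $q$ and a point $(\gamma,\theta_0,\dots,\theta_{K-1})$, define
$$M_k=\{i:\ |q_i-c_k|\ge\Delta,\ \ (q_i-c_k)(\gamma^Tx_i^*-\theta_k)\le0\}.$$
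Call the point *good* if $|M_k|\le\delta N$ for all $k$. For each $k$, and each set $M\subset\{i:|q_i-c_k|\ge\Delta\}$ with $|M|>\delta N$, consider the inequality
$$\sum_{i\in M}\omega_i(q_i-c_k)(\gamma^Tx_i^*-\theta_k)\ge1, \tag{18}$$
where $\omega$ is given by Lemma 1 for $M$. A point that is not good violates (18) for some $k$ and $M=M_k$.

**The additional tests.** The coefficients in (18) have polynomial length. Run the ellipsoid method (Grötschel et al., 1988, Chapter 6), returning such a violated inequality whenever the current point is not good. In polynomial time, it finds either a good point or an infeasible collection of inequalities (18). In the second case, a basic solution of the Farkas system reduces the collection to at most $p+K$ inequalities.

For each of these, we add to $\mathcal T(q)$ an orthogonal basis of $\{(I(i\in M)\,\omega_ix_i^T\beta)_i:\beta\in\mathbb R^p\}$. We also add all nonzero vectors
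$$\big(\mathrm{sign}(q_i-c_k)\,I(i\in M,\ \omega_i>\tau)\big)_i,\qquad\tau\ge0 .$$
The list still depends only on $q$ and the covariates, and has at most $N^3$ vectors. So Lemma 2 applies.

**A good point is found.** Assume (7), and suppose that the second case occurs for the final $q$. Take one of the selected inequalities, and write $c=c_k$. Let $\ell$ be as in (10), and put $f_i=\omega_i\ell_i$ for $i\in M$. Since no $\ell_i$ vanishes, $f\ne0$. Define
$$v_i=\begin{cases}|m_i-c|-\delta,&|\ell_i|>1,\\ -|m_i-c|-\delta,&|\ell_i|\le1.\end{cases}$$
In the first case, $v_i>0$ and $|f_i|\ge\omega_i$. In the second, $v_i<0$ and $|f_i|\le\min(\omega_i,\|f\|_\infty)$. Hence (10) gives
$$(m_i-c)f_i\ge\delta|f_i|+v_i\min(\omega_i,\|f\|_\infty).$$
It also gives $v_i\ge|m_i-c|-\Delta\ge\mathrm{sign}(q_i-c)\,r_i$. By (7) and (5),
$$\sum_Mv_i\min(\omega_i,\|f\|_\infty)=\int_0^{\|f\|_\infty}\sum_{i\in M:\ \omega_i>\tau}v_i\,d\tau\ \ge\ -2\lambda\sqrt{|M|}\,\|f\|_\infty\ \ge\ -2\lambda\sqrt{2p}\,\|f\| .$$
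Moreover, $\|f\|_1\ge\sqrt{|M|/(2p)}\,\|f\|$ by (5), and (8) holds for $f$. Therefore
$$\sum_M(q_i-c)f_i\ge\Big\{\delta\sqrt{|M|/(2p)}-2\lambda\sqrt{2p}-2\lambda\sqrt p\Big\}\|f\|>0,$$
where we used (4) and $|M|>\delta N$.

For each $k$, the function $\ell$ is a positive multiple of $\beta_0^{*T}x^*-\theta_k^0$ for some $\theta_k^0$, where $\beta_0^*$ is the vector of true slopes. So a large multiple of $(\beta_0^*,\theta^0)$ satisfies all the selected inequalities. This is a contradiction, and so the ellipsoid method finds a good point $(\hat\gamma,\hat\theta)$. If (7) fails, the output may be arbitrary.

**The error.** Put $\hat q(t)=\delta\,\#\{k:t>\hat\theta_k\}$ and $\hat g(t)=s(\hat q(t))+b/2$. Both functions are nondecreasing. By the definition of $M_k$,
$$|\hat q(\hat\gamma^Tx_i^*)-q_i|\le\Delta+\delta+\delta\,\#\{k:i\in M_k\}.$$
The average of the right side over $i$ is at most $\Delta+2\delta$. The function $s(\cdot)$ has Lipschitz constant $1/(1-\varepsilon)$. So, on average, $\hat g(\hat\gamma^Tx_i^*)$ is within $2b+C\delta$ of $s(c_k)+b/2$, where $i\in C_k$.

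For the absolute loss, (2) gives $\Phi_s(s+b/2)\le3b/2$. By (13), the sample average of $|\hat g(\hat\gamma^Tx_i^*)-u_i|$ is then at most $7b/2+C\delta$.

Finally, $|\hat g(\hat\gamma^Tx^*)-u(x)|$ is the integral over $a\in[0,1]$ of the indicator of $\{\hat g>a\}\,\triangle\,\{u>a\}$. These sets are symmetric differences of two halfspaces, a class of VC dimension $O(p)$. The expected supremum of the difference between their empirical and true probabilities is $O(\sqrt{p/N})=O(\delta)$. This completes the proof. ∎
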